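# Stable Minima Are Sparse in Univariate ReLU Networks: Label Noise Puts a Price on Every Knot

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear pieces an unregularized two-layer ReLU network uses to fit $n$ noisy labels in one dimension. Minima stability is known to bound the total variation of the fit, but this leaves the number of pieces unconstrained. We prove that, for any inputs, ground truth and width, every twice differentiable minimum that is stable at step size $\eta$ has $O((n/\eta^2\sigma^2)^{1/5}+\log n)$ knots in the strict interior of the data. Here $\sigma$ is the noise level, and knots between the same two inputs count once. For equally spaced inputs and ground truths of first-order bounded variation, we remove differentiability at the cost of logarithmic factors and show that the exponent $1/5$ is attained. For such inputs we also prove a law for *every* stationary point, stable or not: its mean squared error is, up to a factor $n^{o(1)}$, its approximation error plus $\sigma^2/n$ per linear piece. Finally, on any fixed ground truth with a curved piece, no stationary point improves on the rate $n^{-4/5}$.

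## 1 Introduction

Why does a wide network, trained without any penalty, end up with only a few distinct neurons? Qiao, Zhang, Singh, Soudry and Wang (2024) observed this in univariate regression with noisy labels. With a large step size, gradient descent (GD) returns a linear spline with few knots, and many neurons coincide on the data.

Their theory bounds a weighted total variation (TV) of the derivative of the fit by about $1/\eta$. For solutions that fit the labels as well as the ground truth does, this gives a mean squared error (MSE) of $\widetilde O(n^{-4/5})$ in the interior. However, TV is an $\ell_1$ norm of the slope changes, and a TV ball contains splines with arbitrarily many knots. So the bound does not account for the sparsity. It also does not tell whether actual minima can reach $n^{-4/5}$, or do better on easier targets.

We answer these questions by using a fact that flatness arguments discard: at a minimum, the gradient vanishes. Each knot then imposes conditions on the label noise. A function that is simple, or close to the ground truth, can meet only a few of them.

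### 1.1 Summary of Contributions

1. **Stable minima are sparse.** Twice differentiable stable minima have $O(n^{1/5})$ interior knots for arbitrary inputs and ground truth (Theorem 4.1). For equally spaced inputs, a local version covers non-differentiable and approximately stationary points (Theorem 4.2).
2. **Every stationary point obeys the classical bias-variance tradeoff.** Its MSE is determined, up to $n^{o(1)}$, by its approximation error and its number of knots (Theorem 4.3). As a result, gradient flow from a balanced initialization either overfits or becomes nearly sparse, whatever the width (Corollary 4.4).
3. **The rate $n^{-4/5}$ is exact for individual targets.** No stationary point beats it on a target with a curved piece (Theorem 4.5). On strongly convex targets a stable local minimum attains it, with $\Omega(n^{1/5})$ knots (Theorem 4.6).

**Technical novelty.** For differentiable minima we bound the Gaussian volume of the labels that admit a given set of knots. Each knot must fall between two neighboring inputs, and the small probability of this pays for choosing its location. That saving is lost when knots sit on inputs. We then view knots as tangencies between an integrated random walk and a curve that may depend on the walk. We count the tangencies over scales that shrink doubly exponentially.

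**Disclaimers and limitations.** We describe all stationary points, but do not determine which one training reaches. In particular, we do not prove that GD satisfies the "optimized" assumption of Qiao et al. For iterates that keep oscillating at the edge of stability, our results constrain only the neurons with small gradient. Apart from Theorem 4.1, the inputs are equally spaced. The logarithmic exponent in Theorem 4.2 is large. We report no new experiments.

### 1.2 Related Work and Implications of Our Results

**Implicit bias of minima stability.** Mulayoff et al. (2021) bounded the weighted TV of stable interpolating networks, and Qiao et al. (2024) removed interpolation. Multivariate versions are due to Nacson et al. (2023) and Liang et al. (2025, 2026). All of these bound a norm. We use the univariate norm bounds as an input and obtain a count of knots.

**Sparsity of ReLU networks.** Representer theorems give minimum-norm solutions with $O(n)$ neurons (Parhi and Nowak, 2021). Shevchenko et al. (2022) obtain at most three knots between neighboring inputs for regularized mean-field training. For classification labels produced by a finite teacher, Safran et al. (2022) bound the number of pieces in terms of the teacher's width. Small initialization (Maennel et al., 2018) and gradient noise (Chen et al., 2023) also make neurons cluster. To our knowledge, ours is the first sublinear bound for all stable minima of unregularized noisy regression.

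**Stationary splines.** Hudson (1966) studied least squares splines whose pieces join between inputs. The corresponding stationarity conditions for ReLU networks, and the attraction of knots to inputs, appear in Sahs et al. (2020) and Williams et al. (2019). Tangency with integrated Brownian motion at spacing $n^{-1/5}$ is known in convex regression (Mammen, 1991; Groeneboom et al., 2001), and we borrow that viewpoint. Those works analyze the solution of one convex program, whereas we need bounds uniform over a nonconvex landscape.

**Counting critical points.** Our first-moment argument follows the idea of Kac–Rice calculations (Auffinger et al., 2013). Allowing an arbitrary ground truth follows the idea of smoothed analysis (Spielman and Teng, 2004).

## 2 Notations and Problem Setup

We write $[n]=\{1,\dots,n\}$ and $\|v\|_n^2=\frac1n\sum_i v_i^2$, and identify a function with its values at the inputs when convenient. The constants $c,C>0$ may change between occurrences and are universal unless stated otherwise. Throughout, $n\ge3$.

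**Two-layer neural network.** With $\phi(z)=z_+=\max\{z,0\}$ and any width $k$, let
$$f_\theta(x)=\sum_{j=1}^k a_j\phi(w_jx+b_j)+b_0 .$$

**Training data and loss function.** The inputs $-1\le x_1<\dots<x_n\le1$ are fixed. They are *equally spaced* if $x_i=-1+(i-1)h$ with $h=2/(n-1)$. The labels are $y_i=f_0(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We set
$$r_i=y_i-f_\theta(x_i),\qquad \mathcal L(\theta)=\tfrac12\|r\|_n^2,\qquad \mathrm{MSE}(f_\theta)=\|f_\theta-f_0\|_n^2 .$$
The network is *optimized* if $\|r\|_n\le\|\epsilon\|_n$.

**Counting knots.** If $w_j\ne0$, the *knot* of neuron $j$ is $-b_j/w_j$. *Cell* $i$ is $[x_i,x_{i+1})$. A cell is *occupied* if it contains the knot of a neuron with $a_j\neq0$. Let $K(\theta)$ be the number of occupied cells. For an open interval $\mathcal I\subset[-1,1]$, let $K_{\mathcal I}(\theta)$ count those whose closure lies in $\mathcal I$. On the inputs, $f_\theta$ agrees with a linear spline with at most $2K(\theta)$ knots.

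**Stationary points.** We call $\theta$ *stationary* if $0$ lies in the Clarke subdifferential $\partial\mathcal L(\theta)$. This includes all local minima. As in Qiao et al., *twice differentiable* means that $w_jx_i+b_j\ne0$ for all $i,j$. With $\partial\phi(0)=[0,1]$, define
$$G_j(\theta)=\Big\{\frac1n\sum_i r_is_i\,(x_i,1)\ :\ s_i\in\partial\phi(w_jx_i+b_j)\Big\}\subset\mathbb R^2 .$$
The $(w_j,b_j)$ component of any $v\in\partial\mathcal L(\theta)$ lies in $-a_jG_j(\theta)$. Its other components are ordinary partial derivatives.

**Settled neurons.** Neuron $j$ is *settled* if $\mathrm{dist}(0,G_j(\theta))\le\sigma n^{-3}$. A cell is *settled* if it contains the knot of a settled neuron. Let $K^*(\theta)$ and $K^*_{\mathcal I}(\theta)$ count the settled cells. For every $v\in\partial\mathcal L(\theta)$,
$$\sum_{j\text{ not settled}}a_j^2\ \le\ n^6\|v\|^2/\sigma^2. \tag{1}$$
In particular, every occupied cell of a stationary point is settled.

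**Stable solutions.** A twice differentiable $\theta$ is *$\eta$-stable* if $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta$. We use the same term for limits of such points.

Let $X$ be uniform on the inputs, and let $g=\min\{g^+,g^-\}$, where
$$g^\pm(x)=\mathbb P(E_\pm)^2\;\mathbb E\big[|X-x|\,\big|\,E_\pm\big]\sqrt{1+\mathbb E[X\mid E_\pm]^2},\qquad E_\pm=\{\pm(X-x)>0\}.$$
Let $\Gamma(\theta)=\frac1n\sum_i\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top$. At every twice differentiable $\theta$, Mulayoff et al. (2021, Lemma 4) and Qiao et al. (2024, Theorem 4.1) give, respectively,
$$1+2\int|f_\theta''|\,g\le\lambda_{\max}(\Gamma),\qquad \int|f_\theta''|\,g\le\frac{\lambda_{\max}(\nabla^2\mathcal L)-1}{2}+\sqrt{2\mathcal L}. \tag{2}$$

Write $\mathrm{TV}_{\mathcal I}(f)$ for the mass of the measure $|f''|$ on $\mathcal I$. It is lower semicontinuous under uniform convergence. Hence, if $g\ge g_0>0$ on $\mathcal I$, every $\eta$-stable $\theta$ satisfies
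$$\mathrm{TV}_{\mathcal I}(f_\theta)\le\big(1/\eta+\sqrt{2\mathcal L(\theta)}\big)/g_0 . \tag{3}$$
For equally spaced inputs and a fixed $\mathcal I$ with closure in $(-1,1)$, one can take $g_0$ independent of $n$ once $n$ is large.

## 3 Flatness Alone Cannot Explain Sparsity

The following example shows that stability, stationarity and label noise are all needed.

**Counter-example.** Take equally spaced inputs, $f_0(x)=x^2$ and $k\ge n$.

**Proposition 3.1.**

(a) There is an optimized network with $K(\theta)=n-2$ that is $\eta$-stable for all $\eta\le c/(1+\|\epsilon\|_n)$. Without noise, it is a global minimum.

(b) With noise, almost surely every interpolating network is stationary and has $K(\theta)\ge(n-2)/2$.

The proof is in Appendix E.

## 4 Main Results

All probabilities are over the label noise. The events in Theorems 4.1, 4.2, 4.3 and 4.5 hold for all widths at once.

### 4.1 Stable Minima Have Few Knots

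**Theorem 4.1.** Let the inputs and $f_0$ be arbitrary. With probability at least $1-\delta$, every twice differentiable stationary point $\theta$ and every open interval $\mathcal I$ satisfy
$$K_{\mathcal I}(\theta)\le C\Big(\frac{n\,\mathrm{TV}_{\mathcal I}(f_\theta)^2}{\sigma^2}\Big)^{1/5}+C\log\frac n\delta. \tag{4}$$
If moreover $\theta$ is $\eta$-stable and $g\ge g_0>0$ on $\mathcal I$, then
$$K_{\mathcal I}(\theta)\le C\Big(\frac{n}{g_0^2\eta^2\sigma^2}\Big)^{1/5}+C\log\frac n\delta. \tag{5}$$

The network need not be optimized. The bound improves with a larger step size, and also with *more* noise.

Equivalently, a minimum with $K\gg\log n$ interior knots has sharpness $\Omega(\sigma K^{5/2}/\sqrt n)$. For $K\asymp n$ this is the $\Omega(\sigma n^2)$ sharpness of interpolation found by Qiao et al. for pure noise. Theorem 4.1 covers the whole range of $K$ and every ground truth.

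A knot can also come to rest exactly on an input, where the loss is not differentiable. The next theorem needs neither differentiability nor exact stationarity. **In the rest of Section 4 the inputs are equally spaced.** A *block* is a set of consecutive indices in $[n]$.

**Theorem 4.2.** Let $\Lambda=C(\log n)^C\log(n/\delta)$. With probability at least $1-\delta$, the following hold for every $\theta$.

(a) Let $J$ be a block and $\ell$ an affine function with $\max_{i\in J}|(f_\theta-f_0-\ell)(x_i)|\le\sigma/\sqrt{|J|}$. Then at most $\Lambda$ cells $i\in J$ are settled.

(b) For every open interval $\mathcal I$,
$$K^*_{\mathcal I}(\theta)\le\Lambda\Big[1+\Big(\frac{n\,\mathrm{TV}_{\mathcal I}(f_\theta-f_0)^2}{\sigma^2}\Big)^{1/5}\Big].$$

At a stationary point $f_\theta$ is an orthogonal projection of $y$ (Appendix D), so $2\mathcal L\le\|y\|_n^2$. Suppose $\mathrm{TV}_{(-1,1)}(f_0)<\infty$, and fix $\eta$, $\sigma$ and $g_0$. Then (3) and part (b) give $K_{\mathcal I}(\theta)=\widetilde O(n^{1/5})$ for *every* $\eta$-stable stationary point.

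### 4.2 Every Stationary Point Obeys the Bias-Variance Tradeoff

We now drop stability. Let $V(\theta)\subset\mathbb R^n$ be spanned by the constant vector and the features $(\phi(w_jx_i+b_j))_{i\in[n]}$ with $a_j\ne0$. The approximation error of these features is
$$\mathrm{App}(\theta)=\min_{v\in V(\theta)}\|v-f_0\|_n^2 .$$

**Theorem 4.3.** Let $f_0$ be arbitrary and $\alpha\in(0,1)$. With probability at least $1-C_\alpha/n$, every $\theta$ satisfies
$$K^*(\theta)\le C_\alpha n^\alpha\Big(1+\frac{n\,\mathrm{MSE}(f_\theta)}{\sigma^2}\Big), \tag{6}$$
and every stationary $\theta$ satisfies
$$\frac{1}{C_\alpha n^{\alpha}}\Big(\mathrm{App}(\theta)+\frac{\sigma^2(K(\theta)+1)}{n}\Big)\ \le\ \mathrm{MSE}(f_\theta)+\frac{\sigma^2}{n}\ \le\ \mathrm{App}(\theta)+C\,\frac{\sigma^2(K(\theta)+1)\log n}{n}. \tag{7}$$

The upper bound in (7) is a standard union bound. The lower bound is the new part. The knots may be chosen after seeing the labels, so one might hope to place them where they absorb almost no noise. Stationarity rules this out, and so **an accurate stationary network is necessarily sparse**.

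Inequality (6) holds at every parameter, so it also applies along trajectories.

**Corollary 4.4.** On the event of Theorem 4.3, let $\theta_t$ be any solution of $\dot\theta_t\in-\partial\mathcal L(\theta_t)$ with $a_j^2=w_j^2+b_j^2$ for all $j$ at $t=0$. Fix $\xi>0$. For all $t\ge0$ outside a set of measure at most $2n^6\mathcal L(\theta_0)/(\sigma^2\xi)$, the function $f_{\theta_t}$ is uniformly within $\xi$ on $[-1,1]$ of a subnetwork with at most
$$C_\alpha n^\alpha\big(1+n\,\mathrm{MSE}(f_{\theta_t})/\sigma^2\big)$$
occupied cells.

No convergence or boundedness of the flow is assumed.

### 4.3 No Stationary Point Beats the Rate $n^{-4/5}$

In this subsection, constants may depend on $f_0$, $\sigma$ and $\mathcal I$, and $n$ is sufficiently large.

**Theorem 4.5.** Suppose that on some interval of positive length, $f_0$ is twice continuously differentiable with $f_0''\neq0$. With probability at least $1-e^{-cn^{1/5}}$, every stationary point satisfies
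$$\mathrm{MSE}(f_\theta)\ge c\,n^{-4/5}.$$

Unlike a minimax bound, this applies to each such target, including $f_0(x)=x^2$. Linear smoothers estimate $s$-smooth functions at the rate $n^{-2s/(2s+1)}$ (Stone, 1982). For $s>2$ they therefore beat every stationary point by a polynomial factor. The advantage over kernels that Qiao et al. establish for bounded variation targets is thus reversed on smooth ones, for any step size, initialization or optimizer that ends at a stationary point.

**Theorem 4.6.** Let $f_0\in C^2[-1,1]$ with $f_0''>0$, let $k\ge n$, and fix a nonempty open interval $\mathcal I$. With probability at least $0.9$, there is an optimized local minimum $\theta$ that is $\eta$-stable for all $\eta\le c$ and satisfies
$$\mathrm{MSE}(f_\theta)\le Cn^{-4/5},\qquad K_{\mathcal I}(\theta)\ge cn^{1/5}.$$

So the exponents in Theorems 4.2 and 4.5 are sharp. The minimum we construct has knots on inputs. We do not prove the matching statement for twice differentiable minima.

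## 5 Proof Overview

**Proof overview of Theorem 4.1.** A knot inside a cell gives two linear equations for the residual. For a fixed set of cells, these force a $d$-dimensional projection of $y$, with $d\asymp K$, into the image of an $\ell_1$ ball of radius $M=\mathrm{TV}_{\mathcal I}(f_\theta)$. The volume of this image contains the length of each cell as a factor. Summing over all sets of cells gives probability $n^{O(1)}(CM\sqrt n/(\sigma d^{5/2}))^d$.

**Proof overview of Theorems 4.2 and 4.3.** At a settled knot, the twice-summed residual nearly vanishes, and so does its slope. Consider a block on which $f_\theta-f_0$ is nearly affine. Locating a knot to relative accuracy $u$ costs $1/u$ choices, while the two conditions have probability $u^{3/2}\cdot u^{1/2}$. So many well-separated knots are unlikely (Lemma B.2). The knots therefore lie in a bounded number of much smaller blocks, and we repeat the argument inside those.

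**Proof overview of Theorems 4.5 and 4.6.** Cut the curved piece into blocks of about $n^{4/5}$ inputs. A block with knots throughout must absorb noise. Any other block contains a long linear piece and incurs bias. For the matching construction, we realize the convex least squares estimator as a flat local minimum.

## 6 Conclusion

A large step size limits the total variation of a univariate ReLU network. Together with stationarity and label noise, it also limits the number of knots. The same mechanism determines the error of every stationary point up to $n^{o(1)}$, and makes $n^{-4/5}$ the best rate available at stationarity on curved targets. Two questions remain open: whether iterates that oscillate at the edge of stability are also sparse, and which stationary point training selects.

## A Proof for the Knot Bound (Theorem 4.1)

Let $\psi_i=((x_l-x_i)_+)_{l\in[n]}\in\mathbb R^n$. Call an element of a set of integers *isolated* if neither of its neighbors is in the set.

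**Step 1: deterministic test spaces.** Fix $A\subset[n]$ with $|A|=d+5$ and $d\ge1$, and fix $A'\subset A$. Consider the vectors
$$\sum_{i\in A}\beta_i\psi_i\quad\text{with}\quad\sum_{i\in A}\beta_i=\sum_{i\in A}\beta_ix_i=0 .$$
These are the linear splines with nodes in $A$ that vanish outside $(x_{\min A},x_{\max A})$. They form a space of dimension $d+3$. Impose three more conditions: $\sum_{i\in A'}\beta_i=0$, and orthogonality to $(1)_l$ and to $(x_l)_l$. Choose a $d$-dimensional subspace $U=U(A,A')$ of what remains, and let $\Pi$ be the orthogonal projection onto it.

**Step 2: what a stationary point implies.** Let $\theta$ be a twice differentiable stationary point with $\mathrm{TV}_{\mathcal I}(f_\theta)\le M$. Let $A$ consist of $i$ and $i+1$ for all cells $i$ counted by $K_{\mathcal I}(\theta)$. Then $A$ has no isolated element and $|A|\ge K_{\mathcal I}(\theta)$. Suppose $|A|=d+5$ with $d\geq1$.

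Stationarity in $b_0$ gives $\sum_lr_l=0$. Put $\gamma=\sum_lr_lx_l$, and consider a neuron with $a_j\neq0$ and knot in $(x_i,x_{i+1})$.

- If $w_j>0$, then $\sum_{l>i}r_l(x_l,1)=0$. So $\langle r,\psi_i\rangle=\langle r,\psi_{i+1}\rangle=0$.
- If $w_j<0$, then $\sum_{l\le i}r_l(x_l,1)=0$. So $\langle r,\psi_i\rangle=\langle r,\psi_{i+1}\rangle=\gamma$.

With $A'=\{i\in A:\langle r,\psi_i\rangle\ne0\}$, it follows that $r\perp U(A,A')$.

For $t\in[x_i,x_{i+1}]$, the vector $((x_l-t)_+)_l$ is a convex combination of $\psi_i$ and $\psi_{i+1}$. Hence, on the indices from $\min A$ to $\max A$, the vector $f_\theta$ equals an affine function plus $\sum_{i\in A}c_i\psi_i$ with $\sum|c_i|\le M$. Therefore
$$\Pi y=\Pi f_\theta=\sum_{i\in A}c_i\Pi\psi_i .$$
In dimension $d$, a representation of least $\ell_1$ norm can be chosen with at most $d$ terms. So for some $B\subset A$ with $|B|=d$,
$$\Pi y\in\mathrm{conv}\{\pm M\,\Pi\psi_i:i\in B\}. \tag{8}$$

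**Step 3: the probability of (8).** Fix $(A,A',B)$. Write $B=\{i_1<\dots<i_d\}$ and set $i_{d+1}=i_{d+2}=n$.

By subtracting a combination of later vectors, we can reduce $\psi_{i_q}$ to a vector bounded by $x_{i_{q+1}}-x_{i_q}$ and supported on $(i_q,i_{q+2}]$. For $q\le d-2$ this is the hat function on the nodes $i_q,i_{q+1},i_{q+2}$. For $q=d-1$ it is $\psi_{i_{d-1}}-\psi_{i_d}$, and for $q=d$ it is $\psi_{i_d}$.

Since $\sum_q(i_{q+2}-i_q)\le2n$, Hadamard's inequality and AM-GM bound the volume of the parallelepiped spanned by $(\psi_i)_{i\in B}$ by
$$(2n/d)^{d/2}P(B),\qquad P(B)=\prod_{q=1}^d(x_{i_{q+1}}-x_{i_q}).$$
Projection does not increase volume. The density of $\Pi y$ on $U$ is at most $(2\pi\sigma^2)^{-d/2}$, whatever $f_0$ is. So (8) has probability at most
$$(2\pi\sigma^2)^{-d/2}\,\frac{(2M)^d}{d!}\,(2n/d)^{d/2}P(B). \tag{9}$$

**Step 4: summing over knot sets.** Each $B$ arises from at most $n^52^{d+5}$ pairs $(A,A')$. It has at most $10$ isolated elements, because it comes from $A$ by five deletions.

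Split $B$ into maximal runs of consecutive integers. There are at most $2^d$ sequences of run lengths. Fix one, with $R$ runs of length at least two. Then $B$ is determined by the starting points of its runs.

- A long run starting at $i$ contributes the factor $x_{i+1}-x_i$ to $P(B)$. The product of these $R$ factors, summed over increasing starting points, is at most $2^R/R!$.
- The other $d-R$ factors have sum at most $2$. So their product is at most $2^{d-R}/(d-R)!$.
- The isolated elements can be placed in at most $n^{10}$ ways.

Thus $\sum_BP(B)\le n^{10}8^d/d!$. By (9), the probability that (8) holds for some triple with this $d$ is at most
$$32\,n^{15}\Big(\frac{C_0M\sqrt n}{\sigma d^{5/2}}\Big)^d$$
for a universal $C_0$.

Take $M=M_d:=\sigma d^{5/2}/(2C_0\sqrt n)$ and sum over $d\ge C\log(n/\delta)$. The total is at most $\delta$. Outside this event, either $d<C\log(n/\delta)$ or $\mathrm{TV}_{\mathcal I}(f_\theta)>M_d$. Since $K_{\mathcal I}\le d+5$, this proves (4).

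**Step 5: stability.** At a twice differentiable point $G_j$ is a single vector, and
$$v^\top\nabla^2\mathcal L\,v=v^\top\Gamma v-2\sum_j v_{a_j}\,\big\langle G_j,(v_{w_j},v_{b_j})\big\rangle. \tag{10}$$
At a stationary point, $G_j=0$ whenever $a_j\ne0$. If $a_j=0$, then $(v_{w_j},v_{b_j})=0$ for every $v$ in the range of $\Gamma$. So the sum vanishes at a top eigenvector of $\Gamma$, and $\lambda_{\max}(\Gamma)\le2/\eta$. The first inequality in (2) gives $\mathrm{TV}_{\mathcal I}(f_\theta)\le1/(g_0\eta)$, and (5) follows. ∎

## B Contacts of the Twice-Summed Residual

From here on the inputs are equally spaced. For a sequence $D$, write $\nabla D_i=D_{i+1}-D_i$ and $\Delta D_i=\nabla D_i-\nabla D_{i-1}$. Call $i$ a *$\zeta$-contact* of $D$ if $|D_i|\le\zeta$ and some convex combination of $\nabla D_{i-1}$ and $\nabla D_i$ lies in $[-\zeta,\zeta]$. Define
$$D^+_i=\sum_lr_l(l-i)_+,\qquad D^-_i=\sum_lr_l(i-l)_+ .$$
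Both satisfy $\Delta D^\pm_i=r_i$ for $i\in[n]$.

**Lemma B.1.** If cell $i$ is settled, then $i$ is a $(\sigma/n)$-contact of $D^+$ or of $D^-$.

*Proof.* Take a settled neuron with knot in cell $i$, and multipliers $s_l$ that witness this. Suppose $w_j>0$. Then $s_l=1$ for $l>i$, $s_l=0$ for $l<i$, and $s_i\in[0,1]$. Hence
$$h|D_i^+|=\Big|\sum_lr_ls_l(x_l-x_i)\Big|\le\sqrt2\,\sigma n^{-2},$$
which gives $|D_i^+|\le\sigma/n$. Also,
$$\big|s_i\nabla D^+_{i-1}+(1-s_i)\nabla D^+_i\big|=\Big|\sum_lr_ls_l\Big|\le\sigma n^{-2}.$$
The case $w_j<0$ is the same with $D^-$. ∎

Call a block $J$ *$(p,\rho)$-exceptional* if there are a vector $e\in\mathbb R^J$ with $\|e\|_2\le\rho\sigma$, an affine function $\ell$ and a sequence $D$ such that:

- $\Delta D_i=\epsilon_i-e_i-\ell(i)$ for all $i\in J$;
- $D$ has $p$ distinct $\rho\sigma$-contacts in $J$, at pairwise distances at least $\rho^{1/30}|J|$.

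This event depends only on $(\epsilon_i)_{i\in J}$. The objects $e$, $\ell$ and $D$ may depend on the noise.

**Lemma B.2.** For $p\ge4$ and $\rho\in(0,1]$, any block is $(p,\rho)$-exceptional with probability at most $C_p\,\rho^{p/4-6}$.

*Proof.* We may assume that $\sigma=1$, that $J=[m]$, and that $\rho$ is below a small universal constant. Put $\kappa=\rho^{1/30}$ and $w=\lceil\rho^{2/3}m\rceil$. For $0\le i\le m+1$ write
$$D_i=W_i-E_i-m^{3/2}q(i/m),\qquad W_i=\sum_{l\in J}\epsilon_l(i-l)_+,\qquad E_i=\sum_{l\in J}e_l(i-l)_+ .$$
Here $q$ is a polynomial of degree at most three, since the last term has affine second differences. By Cauchy–Schwarz, $|E_i|\le\rho m^{3/2}$ and $|\nabla E_i|\le\rho m^{1/2}$.

*A regularity event.* The sequence $\nabla W_i=\sum_{l\le i}\epsilon_l$, $0\le i\le m$, is a Gaussian random walk. Apply the maximal inequality on $[0,m]$ and on $O(\rho^{-2/3})$ windows of length $2w$. Except with probability $C\rho^{-2/3}e^{-c/\kappa^2}\le C_p\rho^p$, we get
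$$|\nabla W_i|\le\sqrt m/\kappa,\qquad|\nabla W_i-\nabla W_{i'}|\le\sqrt w/\kappa\quad\text{whenever }|i-i'|\le w. \tag{11}$$
Suppose that (11) holds and that $J$ is exceptional, with contacts $i_1<\dots<i_p$.

*Discretizing the cubic.* At each contact $|q(i/m)|\le3/\kappa$. Lagrange interpolation at four contacts bounds the coefficients of $q$ by $C\kappa^{-4}$. Round them to multiples of $\rho$. The rounded polynomial $\tilde q$ lies in a deterministic set of size at most $(C\kappa^{-4}/\rho)^4\le C\rho^{-5}$. The sequence $\tilde D_i=W_i-m^{3/2}\tilde q(i/m)$ satisfies
$$|\tilde D_i-D_i|\le C\rho m^{3/2},\qquad|\nabla\tilde D_i-\nabla D_i|\le C\rho m^{1/2}. \tag{12}$$
We now derive inequalities for $\tilde D$ and bound their probability, without conditioning on (11).

*Case 1: $m\le\rho^{-2/3}$.* By (12), $|\tilde D_{i_j}|\le C\rho m^{3/2}$ for all $j$. Fix $\tilde q$ and the indices. The variables $(\epsilon_l)_{l<i_j}$ determine $W_{i_1},\dots,W_{i_j}$. Given them, $W_{i_{j+1}}$ is Gaussian with variance at least $(i_{j+1}-i_j)^3/3\ge(\kappa m)^3/3$.

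So each inequality after the first has conditional probability at most $C\rho\kappa^{-3/2}=C\rho^{19/20}$. A union bound over $\tilde q$ and the indices gives
$$C_p\,\rho^{-5}\rho^{-2p/3}\rho^{19(p-1)/20}\le C_p\,\rho^{p/4-6}.$$

*Case 2: $m>\rho^{-2/3}$.* Now $\rho^{2/3}m\le w\le2\rho^{2/3}m$. The errors in (12) are therefore at most $Cw^{3/2}$ and $Cw^{1/2}$. Over $w$ steps, the first difference of $m^{3/2}\tilde q(i/m)$ changes by at most
$$C\kappa^{-4}wm^{-1/2}\le C\kappa^{-4}\rho^{1/3}\sqrt w\le C\sqrt w .$$
Let $\tau_j=w\lfloor i_j/w\rfloor$. Together with (11) and the definition of a contact, these bounds give $|\nabla\tilde D_l|\le C\sqrt w/\kappa$ for $\tau_j\le l\le i_j$. Hence
$$|\nabla\tilde D_{\tau_j}|\le Cw^{1/2}/\kappa,\qquad|\tilde D_{\tau_j}|\le Cw^{3/2}/\kappa. \tag{13}$$

Fix $\tilde q$ and the $\tau_j$. Each gap $u=\tau_{j+1}-\tau_j$ is at least $\kappa m-w\ge\kappa m/2\ge2$. The variables $(\epsilon_l)_{l\le\tau_j}$ determine whether (13) holds up to index $j$. Given them, $(W_{\tau_{j+1}},\nabla W_{\tau_{j+1}})$ is Gaussian with covariance determinant $u^2(u^2-1)/12$. Its density is thus at most $C/(\kappa m)^2$.

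So (13) holds at $j+1$ with conditional probability at most $C\kappa^{-4}(w/m)^2\le C\rho^{6/5}$. Each $\tau_j$ has at most $2\rho^{-2/3}$ possible values. A union bound gives
$$C_p\,\rho^{-5}\rho^{-2p/3}\rho^{6(p-1)/5}\le C_p\,\rho^{p/4-6}.\qquad∎$$

A block is *dyadic* if it has the form $\{v2^s+1,\dots,(v+1)2^s\}$. There are fewer than $2n$ dyadic blocks. Every block is a disjoint union of at most $C\log n$ of them. Let $Z^\pm(\theta)$ be the set of $(\sigma/n)$-contacts of $D^\pm$.

**Lemma B.3.** Let $\rho\in[1/n,1]$ and $u=\lfloor\frac1{30}\log_2(1/\rho)\rfloor$. Let $J$ be a dyadic block that is not $(p,\rho)$-exceptional. Suppose that
$$\sum_{i\in J}(f_\theta-f_0-\ell)(x_i)^2\le\rho^2\sigma^2$$
for some affine $\ell$. Then each of $Z^\pm(\theta)\cap J$ is covered by at most $3p$ dyadic sub-blocks of size $\max\{1,2^{-u}|J|\}$.

*Proof.* On $J$ we have $\Delta D^\pm=\epsilon-(f_\theta-f_0-\ell)-\ell$. So a maximal $\rho^{1/30}|J|$-separated subset of $Z^\pm\cap J$ has fewer than $p$ points. Every point of $Z^\pm\cap J$ is at distance less than $\rho^{1/30}|J|\le2^{-u}|J|$ from one of them. Each such neighborhood meets at most three sub-blocks of the stated size. ∎

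## C Proof for the Non-Differentiable Case (Theorem 4.2)

**A good event.** For a dyadic block $J$, its *depth-$s$ descendants* are its $2^s$ dyadic sub-blocks of size $2^{-s}|J|$. Call such a descendant *bad for $J$* if it is $(32,2^{-s/2})$-exceptional.

For fixed $J$ and $s$ these events are independent. By Lemma B.2, each has probability at most $C2^{-s}$. Their number therefore exceeds $x$ with probability at most $Ce^{-x}$. Take a union bound over $J$ and $s$. With probability at least $1-\delta$, every dyadic $J$ has at most
$$N_0=C\log n\,\log(n/\delta)$$
bad descendants in total. We work on this event.

**Part (a).** The hypothesis passes to sub-blocks. At the cost of a factor $C\log n$, we may assume that $J$ is dyadic. On a depth-$s$ descendant, $f_\theta-f_0-\ell$ has Euclidean norm at most $2^{-s/2}\sigma$.

Let $Z$ be $Z^+(\theta)\cap J$ or $Z^-(\theta)\cap J$. We build a tree of dyadic blocks with root $J$, stopping at singletons. Consider a non-singleton node that is a depth-$s$ descendant of $J$.

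- If $s<120$ or the node is bad for $J$, it is a *halving node*. Its children are its two halves.
- Otherwise it is a *covering node*. Its children are the at most $96$ blocks given by Lemma B.3 with $p=32$ and $\rho=2^{-s/2}$.

Every element of $Z$ appears as a singleton leaf. There are at most $2^{120}+N_0$ halving nodes.

A child of a covering node is either a singleton or has depth $s+\lfloor s/60\rfloor\ge\frac{121}{120}s$. Depths never exceed $\log_2n$, so a path has at most $C\log\log n$ consecutive covering nodes. Assign each leaf to its last halving ancestor. Each halving node then receives at most $2\cdot96^{C\log\log n}\le C(\log n)^{C}$ leaves.

Hence $|Z|\le C(\log n)^C\log(n/\delta)$, and Lemma B.1 gives part (a).

**Part (b).** Let $T=\mathrm{TV}_{\mathcal I}(f_\theta-f_0)$ and $N=1+\lfloor(8nT^2/\sigma^2)^{1/5}\rfloor$. We may assume that $T<\infty$ and $N\le n$.

Cut $\mathcal I$ at $N-1$ equally spaced points and at the $N$-quantiles of $|(f_\theta-f_0)''|$. This gives at most $2N$ pieces. Each has length at most $2/N$ and mass at most $T/N$ in its interior.

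Each piece contains at most $2n/N$ inputs. On it, $f_\theta-f_0$ is within
$$2T/N^2\le\sigma\sqrt{N/(2n)}$$
of an affine function. Apply part (a) to each piece and enlarge the constant in $\Lambda$. ∎

## D Proof for the Bias-Variance Tradeoff (Theorem 4.3 and Corollary 4.4)

**Proof of (6).** We may assume that $n$ is large in terms of $\alpha$. Take $\rho=n^{-\alpha/3}$ and $p=\lceil24+24/\alpha\rceil$. By Lemma B.2, with probability at least $1-C_\alpha/n$ no dyadic block is $(p,\rho)$-exceptional.

Fix $\theta$ and scan $[n]$ from left to right, summing $(f_\theta-f_0)(x_i)^2$. When an index would take the sum above $\rho^2\sigma^2$, close the current block, put that index in a singleton, and restart the sum after it. This produces at most
$$1+\frac{n\,\mathrm{MSE}(f_\theta)}{\rho^2\sigma^2}$$
blocks with sum at most $\rho^2\sigma^2$, and at most as many singletons.

Split each of these blocks into at most $C\log n$ dyadic blocks. Lemma B.3 applies to them and to all their dyadic sub-blocks, with $\ell=0$ and $u=\lfloor\frac\alpha{90}\log_2n\rfloor$. After at most $C/\alpha$ rounds only singletons remain. So each dyadic block contains at most $2(3p)^{C/\alpha}$ points of $Z^+\cup Z^-$. Since $\rho^{-2}\log n\le C_\alpha n^\alpha$, Lemma B.1 gives (6).

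**Proof of (7).** Stationarity in the $a_j$ and in $b_0$ gives $r\perp V(\theta)$, and $f_\theta\in V(\theta)$. So $f_\theta$ is the orthogonal projection $\Pi_{V(\theta)}y$, and
$$\mathrm{MSE}(f_\theta)=\mathrm{App}(\theta)+\|\Pi_{V(\theta)}\epsilon\|_n^2 .$$
The lower bound in (7) follows from this identity, (6) and $K\le K^*$.

For the upper bound, note that $V(\theta)$ lies in the span of $(1)_l$, $(x_l)_l$ and the vectors $\psi_i,\psi_{i+1}$ for occupied cells $i$. For each $K$ there are at most $n^K$ such spans, each of dimension at most $2K+2$. Apply the $\chi^2$ tail bound and a union bound over $K$ and the spans. With probability at least $1-1/n$, the projection of $\epsilon$ onto each of them has squared Euclidean norm at most $C\sigma^2(K+1)\log n$. ∎

**Proof of Corollary 4.4.** The loss is locally Lipschitz and semialgebraic. For such functions, every subgradient trajectory satisfies
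$$\mathcal L(\theta_0)-\mathcal L(\theta_T)=\int_0^T\|\dot\theta_t\|^2dt$$
(Davis et al., 2020). By (1),
$$\int_0^\infty\sum_{j\text{ not settled}}a_j(t)^2\,dt\le n^6\mathcal L(\theta_0)/\sigma^2. \tag{14}$$

Since $sz=\phi(z)$ for all $s\in\partial\phi(z)$, we have $a_j\dot a_j=w_j\dot w_j+b_j\dot b_j$. So $a_j^2=w_j^2+b_j^2$ at all times, and neuron $j$ is bounded by $\sqrt2\,a_j^2$ on $[-1,1]$.

Delete the neurons that are not settled. By (14) and Markov's inequality, this changes the function by at most $\xi$ outside a set of times of the stated measure. The remaining network has at most $K^*(\theta_t)$ occupied cells, and (6) applies. ∎

## E Proof for the Exact Rate (Theorems 4.5 and 4.6) and the Counter-Example

**Lemma E.1.** Let $f$ be affine on $m\ge3$ consecutive inputs. Suppose $f_0$ is $C^2$ with $|f_0''|\ge c_0>0$ on their convex hull. Then the sum of $(f-f_0)(x_i)^2$ over these inputs is at least $c\,c_0^2m^5h^4$.

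*Proof.* Let $u=\lfloor m/3\rfloor$. The inputs contain $u$ disjoint triples $(x_i,x_{i+u},x_{i+2u})$. On each, the second difference of $f-f_0$ has absolute value at least $c_0u^2h^2$. By Cauchy–Schwarz, the triple contributes at least $c_0^2u^4h^4/6$. ∎

**Proof of Theorem 4.5.** Shrink the interval so that $|f_0''|\ge c_0>0$ on it. Let $m=\lceil n^{4/5}\rceil$. The interval contains $N\ge cn^{1/5}$ disjoint blocks of $128m$ inputs each.

Fix a constant $\rho$ with $\rho^{1/30}\le1/128$ and $C_{32}\rho^2\le1/4$, where $C_{32}$ is from Lemma B.2. By Hoeffding's inequality, with probability at least $1-e^{-N/8}$, at least half of the blocks are not $(32,\rho)$-exceptional.

Let $J$ be such a block and let $\theta$ be stationary. Split $J$ into $128$ parts of $m$ indices.

- Suppose some part contains no index of an occupied cell. Then $f_\theta$ is affine on that part, and Lemma E.1 gives $\sum_{i\in J}(f_\theta-f_0)(x_i)^2\ge c$.
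- Otherwise, pick an occupied cell in each of the $64$ odd-numbered parts. By Lemma B.1, at least $32$ of these indices are contacts of the same sequence, $D^+$ or $D^-$. They are $|J|/128$-separated. Since $J$ is not exceptional, $\sum_{i\in J}(f_\theta-f_0)(x_i)^2>\rho^2\sigma^2$.

Summing over the non-exceptional blocks gives $n\,\mathrm{MSE}(f_\theta)\ge cn^{1/5}$. ∎

**Lemma E.2.** Let $f$ be continuous and convex on $[-1,1]$ and affine on each cell. Let $k\ge n$. Then $f=f_\theta$ on $[-1,1]$ for some $\theta$ with these properties:

1. Cell $i$ is occupied exactly when $f$ has a kink at $x_i$.
2. For all $\theta'$ near $\theta$, the function $f_{\theta'}$ is convex on $[-1,1]$.
3. $\theta$ is $\eta$-stable whenever $1/\eta\ge C\big(1+\|f\|_n+\sqrt{\mathcal L(\theta)}\big)$.

*Proof.* For $1<i<n$, let $c_i\ge0$ be the slope change at $x_i$, and let $\delta_i=1-|x_i|\ge h$. We use three kinds of neurons.

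- For each $c_i>0$, take a neuron with knot $x_i$, output weight $\sqrt{c_i\delta_i}$ and $|w|=\sqrt{c_i/\delta_i}$. Choose $w>0$ if $x_i\ge0$ and $w<0$ otherwise.
- What remains of $f$ is affine, and its slope $\beta$ is the left derivative of $f$ at $0$. If $\beta\neq0$, add the neuron $\mathrm{sign}(\beta)\sqrt{|\beta|}\,\phi(\sqrt{|\beta|}(x+2))$. Choose $b_0$ to match the constant term.
- Give every other neuron $(w,b,a)=(0,-1,0)$.

Property 1 is immediate. Under a small perturbation, the first kind keep positive output weights, the second stays affine on $[-1,1]$, and the third stay inactive. This gives property 2.

For property 3, let twice differentiable points $\theta'$ tend to $\theta$. The neuron at $x_i$ is then active on a fraction at most $(\delta_i/h+1)/n\le\delta_i$ of the inputs. Hence
$$\limsup_{\theta'\to\theta}\ \mathrm{tr}\,\Gamma(\theta')\le1+11|\beta|+3\sum_ic_i\delta_i^2 .$$

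Let $\chi(x)=(1-x^2)_+^2$. Then $\chi(x_i)\ge\delta_i^2$, and $\chi'$ is $8$-Lipschitz. Summation by parts gives
$$\sum_ic_i\delta_i^2\le\sum_ic_i\chi(x_i)\le8h\sum_i|f(x_i)|\le C\|f\|_n .$$

By convexity, $\beta/2\le f(x+\frac12)-f(x)$ for $x\in[0,\frac12]$, and the reverse inequality holds for $x\in[-1,-\frac12]$. Integrating gives $|\beta|\le4\int_{-1}^1|f|\le C\|f\|_n$.

Finally, (10) gives $\|\nabla^2\mathcal L-\Gamma\|\le\max_j\|G_j\|\le2\sqrt{\mathcal L}$ at $\theta'$. Together these bounds prove property 3. ∎

**Proof of Theorem 4.6.** Let $\hat f$ minimize $\|y-f\|_n$ over convex functions, and interpolate it linearly between the inputs. Chatterjee (2016) proved that $\mathbb E\,\mathrm{MSE}(\hat f)\le Cn^{-4/5}$ for equally spaced inputs, Gaussian noise and a fixed bounded convex $f_0$. By Markov's inequality, with probability at least $0.9$ we have both $\mathrm{MSE}(\hat f)\le Cn^{-4/5}$ and $\|y\|_n\le C$.

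Represent $\hat f$ by the parameter $\theta$ of Lemma E.2. By property 2, $\theta$ is a local minimum. It is optimized because $f_0$ is convex. Since $\hat f$ is a projection onto a convex cone, both $\|\hat f\|_n$ and $\|y-\hat f\|_n$ are at most $\|y\|_n$. Property 3 then gives stability for all $\eta\le c$.

Let $K=K_{\mathcal I}(\theta)$, and let $n_{\mathcal I}\ge cn$ be the number of inputs in $\mathcal I$. We may assume that $K+1\le n_{\mathcal I}/4$, since otherwise the claim holds. The occupied cells split these inputs into $K+1$ runs on which $\hat f$ is affine. Runs of length at least three contain at least half of the inputs. By Lemma E.1 and Jensen's inequality,
$$n\,\mathrm{MSE}(\hat f)\ge c\,n^5h^4(K+1)^{-4}.$$
Comparing with the upper bound on the MSE gives $K\ge cn^{1/5}$. ∎

**Proof of Proposition 3.1.** For (a), apply Lemma E.2 to the linear interpolant of $x^2$. It has $n-2$ kinks, and its residual is $\epsilon$.

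For (b), an interpolating network is a global minimum and hence stationary. Almost surely no three consecutive data points are collinear. So at least one of any two adjacent cells is occupied. ∎
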